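# Cooperative invasion from every initial configuration on weighted networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** Unequal contacts can favor cooperation under Birth–death updating, but the advantage depends on where the cooperator appears. We ask whether a network can favor it wherever it appears. We work at weak selection, with averaged donation payoffs on a finite loopless network whose contacts have equal weight in both directions. An exact sum rule gives the obstruction. The relative responses of the single-site fixation probabilities, weighted by the resistance curvature of the ancestral walk, always add up to the adverse response of a well-mixed population. Every weighted path or cycle therefore has a site from which no benefit favors cooperation. Branching networks can escape, because curvature can be negative. A star of protected domains with nested contact scales favors cooperation from every mixed configuration. On $N$ sites, the infimum of the benefit–cost ratios at which this is possible is $1+2^{-N/2+O(\log N)}$ as $N\to\infty$. Among trees it is $1+2^{-N/3+O(\log N)}$. If the initial configuration is instead chosen as favorably as possible, the threshold infimum is $3$ on four sites and $3/2$ on five. This proves and extends Chowdhury's dense five-site conjecture, without computer algebra.

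## I. Introduction

A new cooperator does not choose its birthplace. It may appear at a site that shelters its descendants, or at one where its own generosity speeds its replacement. A fixation probability averaged over introduction sites combines these outcomes. A positive average need not survive a change in how mutants arrive.

The issue is acute under Birth–death updating, in which a parent is selected from the whole population and its offspring replaces a neighbor. With averaged donation payoffs, weak selection opposes cooperation on regular graphs [1] and on isothermal weighted graphs [2]. Chowdhury [3] showed that unequal reciprocal weights remove this obstruction. A rarely overwritten site, called a pin, aligns a group of followers, and two such domains compete through their collective payoffs. On paths with at least six sites, the critical benefit–cost ratio then approaches one. The contact contrast and waiting time required on six sites are optimized in Ref. [4].

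The threshold classification of Ref. [3] concerns mutants placed uniformly or arising in newborn offspring, and it depends on that choice. The five-site path can promote under the first rule and never under the second. The same work identifies the best single introduction site at fixed weights. Dependence on the whole initial configuration was studied for regular graphs in Ref. [5], and coalescence methods evaluate it on any specified graph [6,7].

Here we ask whether contacts can make the introduction rule irrelevant. Is there a network that favors cooperation from every mixed configuration, and how small can its threshold be?

We first prove a sum rule valid on every reciprocal network. Weight the logarithmic response of each single-site fixation probability by the resistance curvature of that site, a quantity introduced in graph geometry [8]. The total equals the well-mixed value, whatever the weights. Paths and cycles have nonnegative curvature, so the basic promoters of Ref. [3] all contain an adverse site.

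Negative curvature permits a positive answer. We arrange pins in a star whose contact scales are nested, so that each added pin doubles the collective response. The penalty for an unfavorable birthplace stays bounded. The doubling of selection by a star is due to Ref. [9], and exponential sensitivity from nested timescales has an antecedent in kinetic models of ligand binding [10]. A bound over all positive weights shows that our construction has the optimal exponential rate. Each doubling costs two sites in general and three on a tree.

We also treat the most favorable initial configuration. Reference [3] leaves the threshold infima of four dense five-site graphs open and conjectures the value $3/2$. It proves the conjectured inequality on the complete graph when the largest weight is at most $11/3$ times the smallest. A minimum principle proves it for all weights and all initial configurations.

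Section II defines the best and worst thresholds of a network. Section III gives the sum rule, Sec. IV the optimal worst threshold, and Sec. V the optimal best threshold. Section VI discusses the scope of the results. Appendix A derives the ancestral identities, Appendices B and C prove the two exponential bounds, and Appendix D treats four and five sites.

## II. The game and the initial configuration

### A. Payoffs and copying

Throughout, a *network* is a connected loopless graph on $N\ge2$ sites with weights $w_{ij}=w_{ji}>0$ on its edges. Put $s_i=\sum_jw_{ij}$ and $P_{ij}=w_{ij}/s_i$. Let $S$ be the set of cooperators, $n$ its indicator vector, and $P_i(S)=\sum_{k\in S}P_{ik}$. A configuration is *mixed* if both traits are present.

With cost $c>0$ and benefit $b\ge0$, the payoff and fecundity of site $i$ are

$$
f_i=-cn_i+bP_i(S),\qquad F_i=\phi(\delta f_i),\qquad \phi(0)=\phi'(0)=1 .
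$$

A parent is chosen in proportion to $F_i$ and replaces $j$ with probability $P_{ij}$. Fixation probabilities do not depend on the clock, so we let $i$ copy onto $j$ at rate $F_iP_{ij}$. The temperature, reproductive value and ancestral conductance are

$$
\vartheta_i=\sum_jP_{ji},\qquad
\pi_i=\frac{s_i^{-1}}{\sum_ks_k^{-1}},\qquad
\gamma_{ij}=\pi_jP_{ij}=\pi_iP_{ji}. \tag{1}
$$

In particular $\sum_i\vartheta_i=N$ and $\sum_j\gamma_{ij}=\pi_i\vartheta_i$.

### B. Best and worst thresholds

Let $h_\delta(S)$ be the probability that cooperation fixes from $S$. The quantity $\pi(S)=\sum_{i\in S}\pi_i$ has drift $\sum_{i\in S,j\notin S}\gamma_{ij}(F_i-F_j)$, so it is a martingale at $\delta=0$. Dynkin's formula gives the standard expansion [3,7]

$$
h_\delta(S)=\pi(S)+\delta\,[\,bJ(S)-cK(S)\,]+o(\delta). \tag{2}
$$

Here $K(S)=\mathbb E_S\int_0^\infty\mathcal C(S_t)\,dt$ and $J(S)=\mathbb E_S\int_0^\infty\mathcal B(S_t)\,dt$. All expectations are neutral, and

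$$
\mathcal C(S)=\sum_{i\in S,\,j\notin S}\gamma_{ij},\qquad
\mathcal B(S)=\sum_{i\in S,\,j\notin S}\gamma_{ij}\,[P_i(S)-P_j(S)]. \tag{3}
$$

Both $K$ and $J$ are unchanged when $S$ is replaced by its complement. On mixed configurations,

$$
0<\mathcal C-\mathcal B=\sum_{i\in S,\,j\notin S}\gamma_{ij}\,[P_i(S^c)+P_j(S)]\le2\,\mathcal C. \tag{4}
$$

We call $\Lambda=K-J>0$ the *loss*.

Set $R(S)=K(S)/J(S)$ if $J(S)>0$, and $R(S)=+\infty$ otherwise. The best and worst thresholds of a network are

$$
R_-=\min_{S\ \rm mixed}R(S),\qquad R_+=\max_{S\ \rm mixed}R(S).
$$

Equation (4) gives $R_->1$, the barrier of Ref. [3]. If $b/c>R_+$, then $h_\delta(S)>h_0(S)$ for every mixed $S$ and all sufficiently small $\delta>0$. A single cooperator then does better than neutral at every site, and a single defector does worse.

The coefficients $K^\mu,J^\mu$ of Ref. [3] are, up to a common positive factor, the averages of $K(\{\ell\}),J(\{\ell\})$ over the introduction distribution $\mu$. The threshold of every selection-independent introduction rule therefore lies in $[R_-,R_+]$.

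## III. A sum rule over introduction sites

Let $\Omega_{ij}$ be the effective resistance between $i$ and $j$ in the electrical network with conductances $\gamma$. The resistance curvature [8] of site $i$ is

$$
p_i=1-\tfrac12\sum_j\gamma_{ij}\Omega_{ij}. \tag{5}
$$

The curvatures sum to one. Since $\gamma_{ij}\Omega_{ij}\le1$, a site with $d$ neighbors has $p_i\ge1-d/2$, with equality on trees.

**Proposition 1 (Curvature sum rule).** *For Birth–death updating with averaged donation payoffs on any network,*

$$
\sum_\ell p_\ell\,\partial_\delta\log h_\delta(\{\ell\})\Big|_{\delta=0}=-\frac{b+(N-1)c}{2}. \tag{6}
$$

*If all curvatures are nonnegative, some site has $J(\{\ell\})<0$, and hence $R_+=+\infty$. This holds for every weighting of every path and cycle.*

*Proof.* Appendix A2 proves Eq. (6) by showing that $\Omega$ solves the ancestral pair equation with a signed source. The coefficient of $b$ reads $\sum_\ell p_\ell J(\{\ell\})/\pi_\ell=-1/2$, which gives the adverse site. On paths and cycles $d\le2$, so $p_i\ge0$. ∎

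On the equally weighted complete graph $p_\ell=1/N$. The right side of Eq. (6) is thus the logarithmic response of a well-mixed population. Contacts can redistribute this response among sites, but cannot change its curvature-weighted total.

On a path, $p_\ell$ is $1/2$ at the two ends and zero elsewhere. There the obstruction persists at finite selection for $\phi(x)=e^x$. Write $\rho_C(\ell)$ and $\rho_D(\ell)$ for the fixation probabilities of a single cooperator and a single defector at $\ell$. The configurations $\{1,\dots,i\}$ form a birth–death chain whose ratio of forward to backward rates is

$$
\frac{s_{i+1}}{s_i}\exp\{\delta[\,b(1-P_{i,i+1}-P_{i+1,i})-c\,]\}.
$$

The product over $1\le i<N$ equals $\rho_C(1)/\rho_D(N)$. The entries of $P$ sum to $N$, so multiplication by the mirror identity gives

$$
\rho_C(1)\rho_C(N)=e^{-2\delta[b+(N-1)c]}\,\rho_D(1)\rho_D(N).
$$

At least one end therefore favors defection at every $\delta>0$.

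The sum rule also has a death–birth form, derived in Appendix A2. With averaged payoffs and curvature computed from the conductances $w_{ij}$, the right side of Eq. (6) becomes

$$
\tfrac12\,[\,b(\operatorname{tr}P^2-2)-c(N-2)\,]. \tag{7}
$$

Its zero is the isothermal threshold of Ref. [2]. That formula thus governs one signed combination of sites on every network.

## IV. Networks that favor every initial configuration

### A. Nested competition of protected domains

Take $M\ge3$ pins labeled $1,\dots,M$, and join them in a star with center $M$. Give each pin $i$ a private follower $y_i$. With $e_i=\max(i,2)$ and a small parameter $\eta$, set

$$
w_{iy_i}=\eta^{-e_i}\quad(i\le M),\qquad w_{iM}=\eta^{2(M-e_i)}\quad(i<M). \tag{8}
$$

As in Ref. [3], a follower protects its pin by sending its own offspring elsewhere. We provide that destination in two ways, using a second small parameter $\varepsilon$.

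- In the *shared design*, $M=\lfloor N/2\rfloor-1$. Every follower is joined to one common site $z$ by weight $\varepsilon^{-1}$. The remaining one or two sites are leaves joined to $z$ by weight $\varepsilon^{-2}$.
- In the *tree design*, $M=\lfloor N/3\rfloor$. Every follower has a private leaf, and $N-3M$ followers have a second one. All these leaves are attached by weight $\varepsilon^{-1}$.

We take $\varepsilon\to0$ and then $\eta\to0$, at fixed $N$. Pins 1 and 2 each carry half of the reproductive value in this limit. A trait passing between outer pins must cross the center, so it is selected twice. The fastest outer pin then acts as the center for the slower ones, and the doubling repeats.

Write $\Phi(S)=\min\{\pi(S),1-\pi(S)\}$. Appendix C proves that every mixed configuration obeys

$$
K(S)\ge[\,2^{M-3}-o(1)\,]\,\Phi(S),\qquad \Lambda(S)\le[\,12+o(1)\,]\,\Phi(S). \tag{9}
$$

The response in Eq. (2) is $(b-c)K-b\Lambda$. Its collective part grows exponentially with $M$. The penalty, which is paid while a lineage travels from its birthplace to a pin, stays bounded.

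### B. The optimal worst threshold

Let $R_+(N)$ be the infimum of $R_+$ over all $N$-site networks, and $R_+^{\rm tree}(N)$ its infimum over weighted trees. We use $1/\infty=0$.

**Proposition 2 (Promotion from every configuration).** *For Birth–death updating with averaged donation payoffs at weak selection, and every $N\ge2$,*

$$
N^{-4}\,2^{-\lfloor N/2\rfloor}\le1-\frac1{R_+(N)}\le128\cdot2^{-\lfloor N/2\rfloor}, \tag{10}
$$

$$
N^{-4}\,2^{-\lfloor N/3\rfloor}\le1-\frac1{R_+^{\rm tree}(N)}\le128\cdot2^{-\lfloor N/3\rfloor}. \tag{11}
$$

*In particular, for every $b>c$ some weighted tree favors cooperation from every mixed configuration at sufficiently weak selection. No fixed population size suffices for all $b>c$.*

*Proof.* Appendix B proves the lower bounds for all positive weights. Appendix C proves the upper bounds for the two designs. ∎

The lower bounds come from counting sites. Each site can at most double the cost response. A site whose contribution greatly exceeds the loss needs a follower that it shares with no other such site. On a tree, that follower also needs a private destination.

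Favoring every configuration at $b/c=1+g$ therefore takes $(2+o(1))\log_2(1/g)$ sites as $g\to0$, or $(3+o(1))\log_2(1/g)$ sites on a tree. Under uniform introduction, six sites suffice for every $g>0$ [3].

## V. The most favorable initial configuration

The opposite question is how much can be gained by choosing the initial cooperators freely. Let $R_-(N)$ be the infimum of $R_-$ over $N$-site networks.

**Proposition 3 (Sharp bounds for an arbitrary start).** *For Birth–death updating with averaged donation payoffs, every network and every mixed configuration satisfy*

$$
K(S)>3J(S)\quad(N=4),\qquad 2K(S)>3J(S)\quad(N=5). \tag{12}
$$

*Consequently $R_-(N)$ equals $+\infty$ for $N\le3$, $3$ for $N=4$, $3/2$ for $N=5$, and $1$ for $N\ge6$. No finite value is attained.*

*Proof.* Appendix D proves Eq. (12). For $N\le3$, every mixed configuration is a singleton or the complement of one, and $\mathcal B(\{k\})=-\sum_j\gamma_{kj}P_{jk}<0$. For sharpness, Propositions 4 and 6 of Ref. [3] show that the uniform-introduction threshold has infimum $3$ on the four-cycle, $3/2$ on the five-cycle, and $1$ on every path with $N\ge6$. That threshold is at least $R_-$. ∎

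Averaging Eq. (12) over singletons proves Conjecture 1 of Ref. [3]. Its four open graphs are the wheel, the complete graph $K_5$, and $K_5$ less an edge or a two-edge path. Together with the upper bounds proved there, all four have threshold infimum $3/2$ under both uniform and newborn introduction. This completes the five-site threshold table.

## VI. Discussion

A network can favor cooperation independently of how the trait is introduced, but protection alone does not achieve this. Paths and cycles can approach threshold one on average while retaining an adverse site. Removing every adverse site requires negative resistance curvature, and hence branching.

The best and worst thresholds respond differently to population size. The best reaches its limit at six sites, and a free choice of initial configuration improves on the uniform infimum at no size. The worst stays above one at every size and approaches it exponentially.

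Apart from the path identity in Sec. III, these statements concern first order in selection. The nested star uses widely separated weights, and we have not estimated the range of $\delta$ over which its advantage persists. The polynomial factor between the bounds in Proposition 2 remains undetermined. So does the smallest size with finite $R_+$, which Propositions 2 and 3 place between 4 and 16.

## Appendix A: Ancestral pairs and the sum rule

### 1. Pair identities

Fix the initial configuration $S$. Let $d_{ik}=(n_i-n_k)^2$ and $D_{ik}=\mathbb E_S\int_0^\infty d_{ik}\,dt$. Let $L$ be the Laplacian of $\gamma$, and put

$$
A_{ik}=-(LD)_{ik}=\sum_j\gamma_{ij}(D_{jk}-D_{ik}),\qquad \kappa_i=A_{ii}=\sum_j\gamma_{ij}D_{ij}.
$$

The ratio $\kappa_i/\pi_i$ is the expected number of trait changes at $i$. We have

$$
\sum_iA_{ik}=0,\qquad |A_{ik}|\le\kappa_i,\qquad
\frac{A_{ik}}{\pi_i}+\frac{A_{ki}}{\pi_k}=-d_{ik}(S)\quad(i\ne k). \tag{A1}
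$$

The first relation is the symmetry of $\gamma$, and the second is the triangle inequality for $D$. The third is the usual pair equation [3,6], obtained by integrating the drift of $d_{ik}$ until consensus.

The pair equation determines a symmetric matrix with zero diagonal uniquely. Indeed, a solution with zero source is harmonic for two ancestral walks stopped when they meet, and they meet almost surely.

Now $d_{jk}-d_{ik}=(2n_k-1)(n_i-n_j)$ and $\sum_i(Ln)_i=0$. Every matrix $Q$ with constant row sums therefore satisfies

$$
\mathbb E_S\int_0^\infty(Qn)^{\mathsf T}Ln\,dt=\tfrac12\sum_{i,k}Q_{ik}A_{ik}. \tag{A2}
$$

Since $\mathcal C=n^{\mathsf T}Ln$ and $\mathcal B=(Pn)^{\mathsf T}Ln$,

$$
2K=\sum_i\kappa_i,\qquad 2J=\sum_{i,k}P_{ik}A_{ik}. \tag{A3}
$$

### 2. Effective resistance as a pair solution

*Proof of Eq. (6).* Let $L^+$ be the pseudoinverse of $L$, with diagonal vector $\zeta$. Then $\Omega=\zeta\mathbf 1^{\mathsf T}+\mathbf 1\zeta^{\mathsf T}-2L^+$ and $LL^+=I-\mathbf 1\mathbf 1^{\mathsf T}/N$. Each row of $L\Omega+2I$ is consequently constant, and its diagonal entry is $2p_i$ by Eq. (5). This recovers the known identity [8]

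$$
-L\Omega=2I-2p\mathbf 1^{\mathsf T}. \tag{A4}
$$

Summing a column gives $\sum_ip_i=1$.

By Eq. (A4), $\Omega$ solves the pair equation with $d_{ik}(S)$ replaced by

$$
\frac{2p_i}{\pi_i}+\frac{2p_k}{\pi_k}=\sum_\ell\frac{2p_\ell}{\pi_\ell}\,d_{ik}(\{\ell\}).
$$

Uniqueness gives $\Omega=\sum_\ell(2p_\ell/\pi_\ell)D(\{\ell\})$. If $Q$ has row sums $q$, Eqs. (A2) and (A4) then yield

$$
\sum_\ell\frac{p_\ell}{\pi_\ell}\,\mathbb E_{\{\ell\}}\int_0^\infty(Qn)^{\mathsf T}Ln\,dt=\frac{\operatorname{tr}Q-q}{2}. \tag{A5}
$$

Take $Q=bP-cI$, for which $\operatorname{tr}Q=-cN$ and $q=b-c$. Equation (2) turns the result into Eq. (6). ∎

Under death–birth updating, site $i$ copies $j$ at rate $P_{ij}F_j/\sum_kP_{ik}F_k$. Now take $\pi_i=s_i/\sum_ks_k$ and $\gamma_{ij}=\pi_iP_{ij}$. The neutral copying rate is again $\gamma_{ij}/\pi_i$, so Eq. (A5) holds unchanged. The first-order drift of $\pi(S)$ is

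$$
\sum_i\pi_i[\,n_if_i-(Pn)_i(Pf)_i\,]=(Qn)^{\mathsf T}Ln,\qquad Q=(I+P)(bP-cI).
$$

Here $\operatorname{tr}Q=b\operatorname{tr}P^2-cN$ and $q=2(b-c)$, which gives Eq. (7). The remaining arguments concern Birth–death updating.

### 3. Each site at most doubles the cost response

For a set $U$ of sites, define

$$
X(U)=\pi(U\cap S)+\sum_{i\in U,\,j\notin U}\gamma_{ij}D_{ij}.
$$

We claim that

$$
\sum_{k\in U}\kappa_k\le(2^{|U|}-1)\,X(U). \tag{A6}
$$

*Proof.* Multiply the pair equation by $\pi_i\pi_k$ and sum over the pairs in $U$. This gives

$$
\sum_{k\in U}\pi_k\kappa_k=\pi(U\cap S)\,\pi(U\setminus S)+\sum_{k\in U}\pi_k\sum_{i\in U}A_{ik}. \tag{A7}
$$

Edges internal to $U$ cancel in $\sum_{i\in U}A_{ik}$, and each boundary edge contributes at most $\gamma_{ij}D_{ij}$. The right side is thus at most $\pi(U)X(U)$. Hence some $k\in U$ has $\kappa_k\le X(U)$. For this site $X(U\setminus\{k\})\le X(U)+\kappa_k\le2X(U)$. Induction on $|U|$ proves the claim. ∎

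Taking all sites in Eqs. (A6) and (A7) gives

$$
\kappa_k\le2^N,\qquad \sum_k\pi_k\kappa_k=\pi(S)[1-\pi(S)]. \tag{A8}
$$

## Appendix B: Lower bounds over all positive weights

### 1. An unfavorable introduction site

Since $\sum_i\vartheta_i=N$, some site $\ell$ has $\vartheta_\ell\ge1$. Start from $S=\{\ell\}$. This configuration lasts a mean time $1/(1+\vartheta_\ell)$, during which $\mathcal C-\mathcal B\ge\pi_\ell\vartheta_\ell$. Therefore

$$
\Lambda\ge\pi_\ell/2. \tag{B1}
$$

Let $T(i|j,k)=\tfrac12(D_{ij}+D_{ik}-D_{jk})$. It is the expected time during which $n_i$ differs from both $n_j$ and $n_k$. Put

$$
\kappa_{i|k}=\sum_j\gamma_{ij}T(i|j,k)=\tfrac12(\kappa_i-A_{ik}).
$$

Equations (A1) and (A3) give

$$
\Lambda=\sum_{i,k}P_{ik}\kappa_{i|k},\qquad
\frac{\kappa_{i|k}}{\pi_i}+\frac{\kappa_{k|i}}{\pi_k}\ge\frac12\Big(\frac{\kappa_i}{\pi_i}+\frac{\kappa_k}{\pi_k}\Big)\quad(i\ne k). \tag{B2}
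$$

Directly from the definition,

$$
\gamma_{ik}D_{ik}\le\kappa_{i|k}\le\min\{\kappa_i,\ \pi_i\vartheta_iD_{ik}\}. \tag{B3}
$$

### 2. Heavy sites need private followers

Call a site $x$ *heavy* if $\kappa_x>2N^3\Lambda$, and let $H$ be the set of heavy sites. For every site $x$ choose a *target* $y(x)$ with $P_{x\,y(x)}\ge1/(N-1)$.

*No target is heavy.* Let $y=y(x)$. Equations (B2) and (B3) give

$$
\kappa_y/\pi_y\le2(\vartheta_x+\vartheta_y)D_{xy}\le2ND_{xy},\qquad
\Lambda\ge P_{xy}\gamma_{xy}D_{xy}=\pi_yP_{xy}^2D_{xy}.
$$

Hence $\kappa_y\le2N^3\Lambda$.

*Two heavy sites have different targets.* Suppose $x\ne x'$ share the target $y$. By Eq. (B2), we may name them so that $\kappa_{x|x'}\ge\kappa_x/2$. For $j\ne x$ consider the sets of configurations

$$
E=\{n_j=n_y\ne n_x\},\qquad E'=\{n_j=n_{x'}\ne n_x=n_y\},
$$

with expected occupation times $T_E=T(x|j,y)$ and $T_{E'}$.

From $E'$, a copy from $x'$ onto $y$ enters $E$ and has rate at least $1/(N-1)$. Every entrance into $E$ is followed by an exit, because $E$ contains no consensus state. The exit rate is at most $N$. Comparing expected numbers of entrances and exits gives $T_{E'}\le N(N-1)T_E$. Therefore

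$$
T(x|j,x')\le T_E+T_{E'}\le N^2\,T(x|j,y).
$$

Multiplying by $\gamma_{xj}$ and summing gives $\kappa_x\le2N^2\kappa_{x|y}$. Since $\Lambda\ge P_{xy}\kappa_{x|y}$, the site $x$ is not heavy.

### 3. Counting the doublings

*Proof of Proposition 2, lower bounds.* The target map injects $H$ into its complement, so $|H|\le\lfloor N/2\rfloor$. The other sites satisfy $\sum_{j\notin H}\kappa_j\le2N^4\Lambda$. If $H$ is nonempty, Eq. (B1) also gives

$$
X(H)\le\pi_\ell+\sum_{j\notin H}\kappa_j\le2\Lambda+2N^3(N-1)\Lambda\le2N^4\Lambda.
$$

Equations (A3) and (A6) now yield $K\le2^{\lfloor N/2\rfloor}N^4\Lambda$. Since $1-1/R_+\ge\min\{1,\Lambda/K\}$, the lower bound in Eq. (10) follows.

On a tree, let $U$ be a connected component of $H$. For $x\in U$, the sites $y(x)$ and $y(y(x))$ are distinct, adjacent and not heavy. They lie in one component of the tree with $U$ removed. That component touches $U$ only at $x$, since otherwise there would be a cycle. The triples $\{x,y(x),y(y(x))\}$ with $x\in U$ are therefore disjoint, and $|U|\le\lfloor N/3\rfloor$.

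Apply Eq. (A6) to each component and use $\sum_UX(U)=X(H)$. This gives $K\le2^{\lfloor N/3\rfloor}N^4\Lambda$, the lower bound in Eq. (11). ∎

## Appendix C: Response of the nested star

In this appendix $N$ is fixed, and constants in $O(\cdot)$ depend only on $N$. The symbol $o(1)$ refers to the limit $\varepsilon\to0$ followed by $\eta\to0$. There are finitely many configurations, so all estimates are uniform in $S$.

### 1. The contact scales

Fix $\eta$ and let $\varepsilon\to0$. The kernel $P$ converges. In the limiting kernel, pin 1 can still spread its trait to every site, so consensus is reachable from every configuration. The matrices $D(S)$ therefore converge to the finite values for the limiting chain.

The reproductive values of the pins have positive limits, and those of all other sites tend to zero. Hence

$$
\kappa_v\to0\ \text{ for every non-pin site }v,\qquad \gamma_{iy_i}D_{iy_i}\le\kappa_{y_i}\to0 . \tag{C1}
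$$

After this limit, Eq. (8) gives for the pins

$$
\pi_i=\tfrac12\eta^{e_i-2}[1+o(1)],\qquad 1-P_{iy_i}=O(\eta^{M+1}),\qquad \vartheta_i=O(\eta^{M+1}). \tag{C2}
$$

It also gives $\gamma_{iM}/\gamma_{kM}=\eta^{e_k-e_i}[1+o(1)]$ for $i,k<M$.

### 2. The collective response doubles at each pin

First suppose that pins 1 and 2 differ in $S$. Then $\pi(S)=1/2+o(1)$, and Eq. (A8) gives $\kappa_1+\kappa_2=1/2+o(1)$.

Fix a pin $k\ge3$ and write $\kappa_k=-\sum_{i\ne k}A_{ik}$. If $i$ is a non-pin site or a pin with $i>k$, Eq. (A1) gives

$$
-A_{ik}\ge-(\pi_i/\pi_k)\,\kappa_k=-o(1).
$$

If $i<k$ is a pin, its only neighbors are $M$ and $y_i$. The triangle inequality gives

$$
-A_{ik}\ge\gamma_{iM}(D_{iM}-2D_{kM})-\gamma_{iy_i}D_{iy_i}
=\kappa_i-2\gamma_{iM}D_{kM}-2\gamma_{iy_i}D_{iy_i}.
$$

The last term vanishes by Eq. (C1). The product $\gamma_{iM}D_{kM}$ is zero for $k=M$, and is otherwise at most $(\gamma_{iM}/\gamma_{kM})\kappa_k=o(1)$. Thus

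$$
\kappa_k\ge\sum_{i<k}\kappa_i-o(1)\qquad(3\le k\le M).
$$

Summing and using Eq. (A3) gives $K(S)\ge2^{M-4}-o(1)$.

Next suppose that $S$ contains neither pin 1 nor pin 2. Stop the process when these pins first differ or cooperation disappears. At that time $\pi(S_t)$ is at most $1/2+o(1)$ in the first case and zero in the second. Optional stopping shows that the first case has probability at least $[2-o(1)]\pi(S)$. The strong Markov property gives $K(S)\ge[2^{M-3}-o(1)]\pi(S)$. Complementation covers the remaining configurations and proves the first bound in Eq. (9).

### 3. The loss after a pin has been reached

Equations (B2) and (B3) hold for every initial configuration. They give

$$
\Lambda(S)\le\sum_{v\ \text{non-pin}}\kappa_v+\sum_{i=1}^M\big[(1-P_{iy_i})\kappa_i+\pi_i\vartheta_iD_{iy_i}\big].
$$

Call $y_i$, together with its leaves in the tree design, the tail of pin $i$. At $\varepsilon=0$ the tail receives copies only from itself and from $i$. Once it agrees with $i$, it does so until $i$ changes.

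From any configuration, at most three specified copies align the tail. Each has rate at least $1/3$ for small $\eta$, and the total copying rate is $N$. The mean alignment time is therefore $O(1)$. A new alignment is needed only initially or after a change at $i$, so $D_{iy_i}=O(1+\kappa_i/\pi_i)$ at $\varepsilon=0$.

Equations (A8), (C1) and (C2) now bound the $\varepsilon\to0$ limit of $\Lambda(S)$ by $O(\eta^{M+1})$. The smallest reproductive value among the pins is $\pi_M$, which has order $\eta^{M-2}$. Hence

$$
\max_S\Lambda(S)=o(1)\,\pi_M . \tag{C3}
$$

If the pins are not unanimous, then $\Phi(S)\ge\pi_M$, and so $\Lambda(S)=o(1)\Phi(S)$.

### 4. The loss before a pin has been reached

By complementation, it remains to treat a set $S$ containing no pin. Let $\tau$ be the first time that a pin changes or cooperation disappears. By optional stopping, a pin changes with probability at most $\pi(S)/\pi_M$. Equation (C3) bounds the expected loss after $\tau$ by $o(1)\pi(S)$.

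The ancestral walk jumps from $v$ to $u$ at rate $P_{uv}$. Let $\nu_v$ be its expected number of jumps from $v$ until it reaches a pin, with $\nu=0$ on pins. For a non-pin site $v$, the first-step equation is

$$
\sum_u\gamma_{uv}(\nu_u-\nu_v)=-\pi_v\vartheta_v.
$$

Before $\tau$, the function $\sum_v\pi_v\nu_vn_v$ consequently has drift

$$
\sum_vn_v\sum_u\gamma_{uv}(\nu_u-\nu_v)=-\sum_{v\in S_t}\pi_v\vartheta_v\le-\mathcal C(S_t).
$$

Thus $\mathbb E_S\int_0^\tau\mathcal C\,dt\le\nu_{\max}\pi(S)$, where $\nu_{\max}=\max_v\nu_v$. Combining this with Eq. (4) and the preceding subsection gives, for every mixed $S$,

$$
\Lambda(S)\le[\,2\nu_{\max}+o(1)\,]\,\Phi(S). \tag{C4}
$$

The jump counts follow from the limiting kernel.

- In the shared design, $\nu_{y_i}\to1$. If $z$ has $r\le2$ leaves, its limiting equation is $\nu_z=1+[M+r(1+\nu_z)]/(M+r)$. So $\nu_z\to2+2r/M$, and $\nu_{\max}\to3+2r/M$ at the leaves.
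- In the tree design, a follower with $r\le2$ leaves obeys $\nu_y=1+r(1+\nu_y)/(1+r)$. So $\nu_y\to1+2r$ and $\nu_{\max}\le6+o(1)$.

This proves the second bound in Eq. (9).

*Proof of Proposition 2, upper bounds.* Equations (9) and (C4) give $1-1/R_+\le16\,\nu_{\max}2^{-M}+o(1)$. The bound (10) is trivial unless $\lfloor N/2\rfloor\ge8$. In that range the shared design has $M\ge7$ and limiting $\nu_{\max}<4$, which proves it. The tree design gives $96\cdot2^{-\lfloor N/3\rfloor}+o(1)$ for $M\ge3$, and Eq. (11) is trivial for smaller $M$. ∎

## Appendix D: A minimum principle on four and five sites

### 1. Reduction to one pair configuration

Put $r_0=1/3$ for $N=4$ and $r_0=2/3$ for $N=5$, and define

$$
\lambda(S)=r_0\,\mathcal C(S)-\mathcal B(S)=\sum_{i\in S,\,m\notin S}\gamma_{im}\,[\,r_0-P_i(S)+P_m(S)\,].
$$

The function $V=r_0K-J$ vanishes at consensus. Suppose, contrary to Eq. (12), that its minimum over mixed configurations is $V(S_0)\le0$. Then $W=V-V(S_0)$ is nonnegative on all configurations, is invariant under complementation, and vanishes at $S_0$. With $\mathcal A_0$ the neutral generator,

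$$
\lambda+\mathcal A_0W=0\quad\text{on mixed configurations}. \tag{D1}
$$

Write $W_k=W(\{k\})$ and $W_{km}=W(\{k,m\})$. At a singleton, Eq. (D1) gives

$$
(1+\vartheta_k)W_k\ge\pi_k\Big(r_0\vartheta_k+\sum_mP_{mk}^2\Big)+\sum_mP_{km}W_{km}. \tag{D2}
$$

In particular $W_k>0$. After complementation if necessary, $S_0$ is therefore a pair.

### 2. Four sites

Cauchy–Schwarz gives $\sum_mP_{mk}^2\ge\vartheta_k^2/3$. By Eq. (D2), $W_k\ge\pi_k\vartheta_k/3=\tfrac13\sum_m\gamma_{km}$.

In $S_0$, each site $i$ has a mate $i'$ of the same trait. Denote the two opposing sites by $m,m'$. They overwrite $i$ at total rate $a_i=P_{mi}+P_{m'i}$, leaving $i'$ as a singleton. Equation (D1) reads

$$
0=\lambda(S_0)+\sum_ia_iW_{i'}.
$$

Insert the singleton bound and use $a_i\gamma_{ii'}=P_{i'i}(\gamma_{im}+\gamma_{im'})$. Collecting terms by the four discordant pairs $\{i,m\}$ gives

$$
0\ge\sum_{\{i,m\}}\gamma_{im}\Big[(1-P_{ii'})+(1-P_{mm'})-\tfrac23+\tfrac13\big(P_{i'i}+a_{m'}+P_{m'm}+a_{i'}\big)\Big].
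$$

Now $1-P_{mm'}\ge P_{mi}$ and $P_{m'm}+a_{i'}\ge1-P_{m'i}$, and likewise with $i$ and $m$ exchanged. The bracket is thus at least $(P_{mi}-\tfrac13P_{m'i})+(P_{im}-\tfrac13P_{i'm})$. Using Eq. (1) and regrouping by site,

$$
0\ge\sum_i\pi_i\big(P_{mi}^2+P_{m'i}^2-\tfrac23P_{mi}P_{m'i}\big).
$$

The right side is positive because some edge joins the two pairs. This contradiction proves Eq. (12) for $N=4$. ∎

### 3. Five sites

If $P_{mk}=a$, then $\vartheta_k\ge a$ and $a\le1$, so $\tfrac23\vartheta_k+a^2\ge\tfrac23a(1+\vartheta_k)$. Equation (D2) therefore gives

$$
W_k\ge\tfrac23\gamma_{km}\qquad\text{for all }k\ne m. \tag{D3}
$$

Write $S_0=\{j,y\}$, and let $C$ be the other three sites. For $m\in C$ put

$$
\alpha_m=P_{jm},\quad\beta_m=P_{ym},\quad u_m=P_{mj},\quad v_m=P_{my},\quad q_m=u_m+v_m .
$$

Let $\alpha,\beta,u,v$ be the sums over $C$ of the first four quantities. Name $j$ and $y$ so that $\alpha\le\beta$. At $S_0$, Eq. (D1) is

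$$
0=\sum_m\big[\gamma_{jm}(\alpha-\tfrac13+q_m)+\gamma_{ym}(\beta-\tfrac13+q_m)\big]+uW_y+vW_j+\sum_m(\alpha_m+\beta_m)W(C\setminus m).
$$

By Eq. (D3), $uW_y\ge\tfrac23(1-\beta)\sum_m\gamma_{jm}$. With $G=(2\beta-1)/3-\alpha$, it follows that

$$
Y:=\sum_m\gamma_{jm}(G-q_m)\ \ge\ \sum_m\gamma_{ym}(\beta-\tfrac13+q_m)+vW_j+\sum_m\beta_mW(C\setminus m). \tag{D4}
$$

*The coefficient $G$ is positive.* Equation (D3) also gives $vW_j\ge\tfrac23(1-\alpha)\sum_m\gamma_{ym}$. Since $\alpha\le\beta$, the right side of Eq. (D4) is at least $\sum_m\gamma_{ym}q_m$. If $G\le0$, then $\sum_m(\gamma_{jm}+\gamma_{ym})q_m\le0$, which contradicts connectedness.

So $G>0$, and hence $\alpha<1/3$ and $\beta>1/2$. Every term on the right of Eq. (D4) is then nonnegative. Put $\sigma=\beta(\beta-1/3)>0$. Since $\beta\le1$,

$$
G+\alpha\le\min\{\tfrac13\beta,\ \tfrac12(\beta-\tfrac13)\},\qquad G^2\le\frac\sigma6,\qquad \alpha G\le\frac{(G+\alpha)^2}4\le\frac\sigma{24}. \tag{D5}
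$$

*The minimum forces two pins.* Write $C=\{i,x,z\}$, with $\pi_i$ the largest of the three reproductive values. Let $\pi_-$ and $\pi_+$ be the smaller and larger of $\pi_x,\pi_z$. Since $\gamma_{ym}=\pi_m\beta_m$, Eq. (D4) gives

$$
Y\ge\sigma\pi_-+vW_j.
$$

The two expressions $\gamma_{jm}=\pi_m\alpha_m=\pi_ju_m$ give the upper bounds

$$
Y\le\pi_i\alpha G\le\frac{\sigma\pi_i}{24},\qquad
Y\le\pi_j\Big(uG-\frac{u^2}3\Big)\le\frac34\pi_jG^2\le\frac{\sigma\pi_j}8 .
$$

Because $G\le1/3$ and $\vartheta_j\ge u$, Eq. (D2) also gives

$$
Y\le\frac{\pi_ju(1-u)}3\le\frac{\pi_ju}{3(1+u)}\le\frac{W_j}2 .
$$

Comparing these bounds shows that $\pi_i\ge24\pi_-$, $\pi_j\ge8\pi_-$ and $v<1/2$.

Consider the site among $x,z$ with reproductive value $\pi_-$. By Eq. (1), it sends at most $1/24$ of its offspring to each of $i$ and $j$, and it sends less than $1/2$ to $y$. It therefore sends more than $5/12$ to the remaining site. By Eq. (1) again, that fraction is at most $\pi_-/\pi_+$. Hence $\pi_+<\tfrac{12}5\pi_-$, and

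$$
u_m\le\tfrac3{10}\alpha_m,\qquad P_{mi}\le\tfrac1{10}P_{im}\qquad(m=x,z). \tag{D6}
$$

*An upper bound at the neighboring pairs.* Put

$$
\Gamma=\gamma_{ji}=\pi_i\alpha_i,\qquad \Gamma'=\gamma_{yi}=\pi_i\beta_i,\qquad \omega=\min\{W_{ix},W_{iz}\}.
$$

From $(\beta-\tfrac13)\Gamma'\le Y\le\sigma\pi_i/24$ we obtain $\beta_i\le\beta/24$.

The terms $m=x,z$ contribute at most $\pi_+\alpha G<\sigma\pi_-/10$ to the left side of Eq. (D4). They contribute at least $\tfrac{23}{24}\sigma\pi_-$ to the first sum on its right side. Remove both contributions and use $W_j\ge\tfrac23\Gamma$. This gives the strict inequality

$$
\Gamma\,(G-q_i-\tfrac23v)>(\beta-\tfrac13)\Gamma'+(\beta-\beta_i)\,\omega. \tag{D7}
$$

Together with Eq. (D5), it implies

$$
0<\Gamma\le\tfrac13\pi_i,\qquad \alpha_i+q_i<\tfrac13,\qquad \Gamma'<\tfrac12\Gamma,\qquad \omega<\tfrac12\Gamma. \tag{D8}
$$

*A lower bound at the neighboring pairs.* All estimates so far are symmetric in $x$ and $z$, so we may assume $\omega=W_{ix}$. Set

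$$
\Delta=\tfrac23\Gamma-(\alpha_i+q_i)\,\omega>0.
$$

Equation (D2) gives $(1+\vartheta_i)W_i\ge\tfrac23\pi_i\vartheta_i+\alpha_i\Gamma+(1-q_i)\omega$. Subtracting $(1+\vartheta_i)(\omega+\Delta)$ and using Eq. (D8),

$$
(1+\vartheta_i)(W_i-\omega-\Delta)\ge(\vartheta_i-\alpha_i)\big(\tfrac23\pi_i-\tfrac23\Gamma-\omega\big)\ge0 .
$$

Thus $W_i-\omega\ge\Delta$.

Now consider the configuration $\{i,x\}$, and put $\xi=1-P_{ix}$. In $\lambda(\{i,x\})$, the edges leaving $x$ contribute nonnegatively because $P_{xi}\le1/10$. So does the edge $iz$, because $P_{zi}+P_{zx}=1-q_z>2/5$. The two remaining edges give

$$
\lambda(\{i,x\})\ge\Gamma(\xi-\tfrac13+\alpha_i)-\tfrac13\Gamma'.
$$

This configuration moves to $\{i\}$ at rate at least $P_{zx}=1-u_z-v_z-P_{zi}$. Its other transitions have total rate at most $1+\xi+\alpha_i+\beta_i+P_{zi}$, and each lowers $W$ by at most $\omega$. Equation (D1) therefore yields

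$$
(1+\beta_i)\,\omega\ge\Gamma(\xi-\tfrac13+\alpha_i)-\tfrac13\Gamma'+\tfrac23\Gamma P_{zx}-(\xi+2\alpha_i+q_i+P_{zi})\,\omega .
$$

Using $\omega<\Gamma/2$ on the right gives

$$
(1+\beta_i)\,\omega\ge\Gamma\big[\tfrac13+\tfrac12\xi-\tfrac76P_{zi}-\tfrac12q_i-\tfrac23(u_z+v_z)\big]-\tfrac13\Gamma'.
$$

By Eq. (D6), $P_{zi}\le\xi/10$ and $u_z\le\alpha$. Hence

$$
(1+\beta_i)\,\omega\ge\Gamma\,(\tfrac13-\alpha-q_i-\tfrac23v)-\tfrac13\Gamma'. \tag{D9}
$$

*The two bounds are incompatible.* Since $\tfrac13-\alpha=G+\tfrac23(1-\beta)$, Eqs. (D7) and (D9) give

$$
(1-\beta+2\beta_i)\,\omega>\tfrac23(1-\beta)\Gamma+(\beta-\tfrac23)\Gamma'.
$$

The left side is at most $\tfrac12(1-\beta)\Gamma+\beta_i\Gamma$. Moreover $\beta_i\Gamma=\alpha_i\Gamma'\le\tfrac13(2\beta-1)\Gamma'$. It follows that

$$
0>\tfrac16(1-\beta)(\Gamma-2\Gamma'),
$$

which contradicts Eq. (D8). This proves Eq. (12) for $N=5$. ∎

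## References

[1] H. Ohtsuki, C. Hauert, E. Lieberman, and M. A. Nowak, A simple rule for the evolution of cooperation on graphs and social networks, Nature **441**, 502 (2006).

[2] B. Allen, G. Lippner, and M. A. Nowak, Evolutionary games on isothermal graphs, Nat. Commun. **10**, 5107 (2019).

[3] A. Chowdhury, Protected domains and cooperative invasion on weighted networks, arXiv:2609.10463 (2026).

[4] A. Chowdhury, The resource cost of cooperative invasion, arXiv:2610.26235 (2026).

[5] Y.-T. Chen, A. McAvoy, and M. A. Nowak, Fixation probabilities for any configuration of two strategies on regular graphs, Sci. Rep. **6**, 39181 (2016).

[6] B. Allen, G. Lippner, Y.-T. Chen, B. Fotouhi, N. Momeni, S.-T. Yau, and M. A. Nowak, Evolutionary dynamics on any population structure, Nature **544**, 227 (2017).

[7] A. McAvoy and B. Allen, Fixation probabilities in evolutionary dynamics under weak selection, J. Math. Biol. **82**, 14 (2021).

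[8] K. Devriendt and R. Lambiotte, Discrete curvature on graphs from the effective resistance, J. Phys. Complex. **3**, 025008 (2022).

[9] E. Lieberman, C. Hauert, and M. A. Nowak, Evolutionary dynamics on graphs, Nature **433**, 312 (2005).

[10] J. A. Owen and J. M. Horowitz, Size limits the sensitivity of kinetic schemes, Nat. Commun. **14**, 1280 (2023).
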